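# Stable allocation of emission permits by power rules for firms with Leontief technologies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider firms with a common linear technology whose emission permits are capped and rationed by a bankruptcy rule, and we ask which rule guarantees a non-empty pessimistic core under the mildest cap. Suppose that individual demands are positive and within a factor $H$ of one another, and that a firm joining a coalition raises its demand by at most $\sigma>1$ times the firm's own demand. Let $\beta=\ln 2/\ln(1+\sigma)$. We prove that rationing in proportion to the $\beta$-th powers of the claims gives a non-empty core for every cap up to the share $H^{\beta-1}$ of the sum of the individual demands. No continuous, symmetric and consistent rule guarantees a larger share when $H$ is an integer power of $1+\sigma$, and none guarantees twice this share for any $H$. The constrained equal awards rule guarantees only $\min\{1,2/H\}$, and the proportional rule guarantees no positive share. For a fixed technology and a compact set of positive input mixes, we also find the exponent that is best among all anonymous rules under the stronger requirement that no merger gains permits.

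## 1 Introduction

An authority that caps the greenhouse gas emissions of a sector has to decide how many permits to issue and how to divide them. The two decisions interact when firms can cooperate. Firms with complementary inputs can produce more together than apart, so together they may claim more permits, at the expense of everyone else.

Gutiérrez, Llorca, Sánchez-Soriano and Mosquera (2018) model this as a cooperative game with externalities in which a bankruptcy rule rations the permits. They show that the proportional rule ($PROP$) can leave the pessimistic core empty. They also show that the constrained equal awards rule ($CEA$) gives a non-empty core when the cap is binding and the cap per firm is at most the average of the two smallest demands.

This condition is severe in a sector with firms of very different sizes, because it brings the largest emitters down to the scale of the smallest. We investigate whether the severity comes from the $CEA$ rule or from stability itself, through three questions:

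a) Which bankruptcy rule guarantees stability under the mildest cap?

b) How mild is that cap, given the dispersion of sizes and the complementarity among firms?

c) How does the answer depend on the technology?

Let $H$ bound the ratio between individual demands, all assumed positive. Let $\sigma>1$ bound the contribution of a firm to the demand of a coalition, relative to its own demand. A rule *guarantees a share* $\theta$ if the pessimistic core is non-empty in every such sector whose cap is at most $\theta$ times the sum of the individual demands. Our main result is that the best share $\theta^*$ available to continuous, symmetric and consistent rules satisfies

$$\frac{2^{\log_{1+\sigma}H}}{H}\;\le\;\theta^*\;\le\;\frac{2^{\lceil\log_{1+\sigma}H\rceil}}{H}.$$

The lower bound comes from a rule that weights each claim by its power $\beta=\ln2/\ln(1+\sigma)$. For $\sigma=1.1$ and $H=1000$, this rule guarantees more than 63% of the demand, while $CEA$ guarantees 0.2%. The upper bound shows that any complementarity, however slight, drives $\theta^*$ to zero as sizes spread out. This happens even though no coalition demands more than $\sigma$ times the sum of its members' demands.

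Section 2 discusses earlier work and Section 3 explains the idea. Section 4 fixes the model. Section 5 studies the power rules and Section 6 proves the limits that apply to other rules. Sections 7 and 8 contain managerial implications and final remarks. The proofs are collected in the appendix.

## 2 Literature review

Two lines of research are relevant: (i) linear production with a rationed input, and (ii) manipulation of bankruptcy rules by merging.

Owen (1975) obtains core elements of linear production games from dual prices. Gutiérrez et al. (2016) add an externally managed resource and, following Funaki and Yamato (1999), study the cores of the resulting games with externalities. Gutiérrez et al. (2018) let a bankruptcy rule define the game. Their Theorems 7 and 11 show that the pessimistic core is non-empty when the cap is binding and no merger gains permits, and their Corollary 13 applies this to $CEA$. We use their model and their sufficient condition. These papers neither optimize over rules nor bound what a class of rules can achieve.

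For additive claims, de Frutos (1999) and Ju (2003) characterize the rules in the parametric family of Young (1987) that cannot be manipulated by merging. The relevant property is subadditivity of the award in the claim, and the proof of Theorem 7 below adapts that idea. Schlegel (2026) identifies the merging-proof rules among the consistent rules with both composition properties. With additive claims $PROP$ is merging-proof for every estate, so the question of the mildest cap does not arise. Moreover, a profitable merger need not empty the pessimistic core, so our upper bound requires a different argument.

Other compromises between $PROP$ and $CEA$ are proposed by Giménez-Gómez and Peris (2014) and Thomson (2015). Power weights themselves are an old device, used by Penrose (1946) for voting and by Bankier (1988) for sampling. What is new here, as far as we know, is that coalitional stability selects them and determines the exponent.

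## 3 Our proposal

Two firms with demand $x$ may have joint demand $(1+\sigma)x$. If the merger is not to pay, multiplying a claim by $1+\sigma$ should at most double the award. This suggests awards proportional to $x^\beta$ with $(1+\sigma)^\beta=2$. We propose this rule, and we show that it also deters mergers of any number of unequal firms, up to the cap at which the smallest firm is fully served.

To show that consistent rules cannot do much better, we descend from the largest size to the smallest. At each step we build a group of equal firms whose overlapping coalitions empty the core unless smaller firms obtain a fraction of their demand that is higher by the factor $(1+\sigma)/2$. Nobody can obtain more than its demand, and this bounds the fraction served to the largest firms.

## 4 Preliminaries

### 4.1 Cooperative games

Let $N=\{1,\dots,n\}$. For $u\in\mathbb R^N$ and $S\subseteq N$ we write $u(S)=\sum_{i\in S}u_i$. The core of a game $v:2^N\to\mathbb R$ with $v(\emptyset)=0$ is

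$$C(v)=\{u\in\mathbb R^N:\ u(N)=v(N),\ u(S)\ge v(S)\text{ for all }S\subseteq N\}.$$

### 4.2 Bankruptcy rules

A rule $f$ takes an estate $r>0$ and a finite list of positive claims. It awards each claimant an amount between zero and its claim, and the awards add up to the smaller of $r$ and the total claim. The rule is *anonymous* if awards do not depend on the names of the claimants.

We call $f$ *parametric* if there is a continuous function $\varphi:(0,\infty)\times[0,\infty]\to\mathbb R_+$, non-decreasing in its second argument, with $\varphi(x,0)=0$ and $\varphi(x,\infty)=x$, such that in every problem each claim $x$ receives $\varphi(x,\lambda)$ for a common *level* $\lambda$.

Young (1987, Theorem 1) proves that these are exactly the continuous, symmetric and consistent rules. Symmetry means that equal claims receive equal awards. Consistency means that applying the rule again to a subgroup and its total award changes nothing. The $PROP$, $CEA$, constrained equal losses and Talmud rules are all parametric.

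### 4.3 The production model

A linear production situation with a limited external resource ($LPP$ situation) is a tuple $(A,B,p,r,c)$. Firm $i$ owns a bundle $b^i\in\mathbb R^q_+$, the $i$-th column of $B$. We put $b^S=\sum_{i\in S}b^i$ and assume that $b^N$ is positive. The non-negative matrix $A$ has one column for each good. Its first $q$ rows give the input requirements, and at least one of them is positive. Its last row $e$ is positive and gives the emissions. The cap is $r>0$, the tax per permit is $c>0$, and the prices satisfy $p_j>ce_j$.

With $z\ge 0$ permits, coalition $S$ earns

$$value(S;z)=\max\Big\{p\cdot x-cz:\ Ax\le\binom{b^S}{z},\ x\ge0\Big\}.$$

This function is concave and vanishes at $z=0$. Its smallest maximizer is the *demand* $d_S$, and it is strictly increasing on $[0,d_S]$. We have $d_S=d(b^S)$, where the function $d$ is positively homogeneous and depends only on the *technology* $(A,p,c)$. Throughout we assume that $d_i>0$ for all $i$. Then every non-empty coalition can earn a positive profit, so its demand is positive too.

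When a partition $P$ of $N$ forms, each block $S$ claims $d_S$ and receives the award $f(S|P)$. The pessimistic permit and profit games are

$$R_f^-(S)=\min_{P\ni S}f(S|P),\qquad v_f^-(S)=value\big(S;R_f^-(S)\big),$$

and $C(v_f^-)$ is the *pessimistic core*. By the monotonicity just noted, these definitions agree with those of Gutiérrez et al. (2018). Let $P_S$ be the partition consisting of $S$ and singletons.

**Definition 1** *Suppose that $r\le\sum_{i\in N}d_i$, and let $h$ be the vector of awards when all firms claim separately. The rule $f$ is merger-proof in this situation if $f(S|P_S)\le h(S)$ for every non-empty $S\subseteq N$.*

For $d_N>r$, the next lemma is contained in Theorems 7 and 11 of Gutiérrez et al. (2018). We give the short duality proof in order to cover $d_N\le r$ as well.

**Lemma 2** *If $f$ is merger-proof in an $LPP$ situation, then $C(v_f^-)\ne\emptyset$.*

## 5 Allocation of the emission permits using power rules

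We describe a sector by two numbers, one for dispersion and one for complementarity.

**Definition 3** *For $\sigma>1$ and $H\ge1$, let $\mathcal L(\sigma,H)$ be the class of $LPP$ situations, with any numbers of firms, resources and goods, whose size ratio $\max_i d_i/\min_i d_i$ is at most $H$ and which satisfy*

$$d_{S\cup\{j\}}\le d_S+\sigma d_j\qquad\text{for all non-empty }S\subseteq N\text{ and }j\notin S.\tag{1}$$

Condition (1) follows from restrictions on input proportions alone. Given a non-empty compact set $K\subset\mathbb R^q_{++}$ of input mixes, a *$K$-situation* is one in which every $b^i$ is a positive multiple of an element of $K$.

**Proposition 4** *(a) Suppose that there is one good, with positive input coefficients $a_1,\dots,a_q$. If $\max_t b^i_t/a_t\le\sigma\min_t b^i_t/a_t$ for every firm $i$, then (1) holds.*

*(b) For every technology and every non-empty compact $K\subset\mathbb R^q_{++}$, there is $\sigma$ such that (1) holds in all $K$-situations.*

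**Definition 5** *For $\beta\in[0,1]$, the power rule $POW^\beta$ is the parametric rule with $\varphi(x,\lambda)=\min\{x,\lambda x^\beta\}$.*

Thus $POW^0=CEA$ and $POW^1=PROP$.

### 5.1 Stability

Put $\beta(\sigma)=\ln2/\ln(1+\sigma)$. Under (1), raising demands to this power removes the advantage of merging.

**Lemma 6** *If (1) holds and $\beta=\beta(\sigma)$, then*

$$d_S^{\,\beta}\le\sum_{i\in S}d_i^{\,\beta}\qquad\text{for all non-empty }S\subseteq N.\tag{2}$$

**Theorem 7** *Consider an $LPP$ situation that satisfies (2) for some $\beta\in[0,1]$, and let $\delta=\min_i d_i$. If*

$$r\le\delta^{1-\beta}\sum_{i\in N}d_i^{\,\beta},\tag{3}$$

*then $POW^\beta$ is merger-proof and its pessimistic core is non-empty. In particular, this holds with $\beta=\beta(\sigma)$ for every situation in $\mathcal L(\sigma,H)$ with $r\le H^{\beta-1}\sum_i d_i$.*

A very small departure from proportionality can be enough.

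**Example 8** *In Example 3 of Gutiérrez et al. (2018) the cap is $50$, the individual demands are $(20,20,25)$, and $d_{12}=40$, $d_{13}=46$, $d_{23}=45$, $d_N=66$. The proportional awards are approximately $(15.38,15.38,19.23)$, and their Example 9 shows that the pessimistic core is empty. Condition (1) holds with $\sigma=1.05$, so $\beta\approx0.966$. The power rule awards approximately $(15.43,15.43,19.14)$, and by (3) its core is non-empty for every cap up to $64.8$.*

The power rule can also succeed where both classical rules fail.

**Example 9** *One unit of a single good needs one permit and one unit of each of three resources, and $p=c+1$. Let*

$$b^1=(1,3,3),\quad b^2=(3,1,3),\quad b^3=(3,3,1),\quad b^4=(100,100,100),\quad r=13.$$

*Profits equal awards. One, two and three small firms demand $1$, $4$ and $7$, respectively, and firm 4 adds $100$ to any demand.*

*Under $CEA$, $v^-(\{1,2\})=4$, while $v^-(N\setminus\{i\})=12$ forces $u_i\le1$ for each small firm. The core is empty. Under $PROP$, the three-firm coalitions force $u_i\le13/105$ for each small firm and $u_4\le1300/107$. These bounds add up to less than $13$, so the core is again empty.*

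*Here $\sigma=3$ and $\beta=1/2$, and (3) holds with equality. The square-root rule awards $(1,1,1,10)$, which belongs to its pessimistic core.*

### 5.2 Incentives

Under $CEA$ truthful claims are dominant, as is known for the uniform rule (Sprumont, 1991; Gutiérrez et al., 2018, Theorem 18). This is lost when $\beta>0$, but the exponent bounds the gain from lying. As in those results, the claimant uses its award itself.

**Proposition 10** *Under $POW^\beta$, fix the claims of the others. A claimant who reports $t>0$ times its demand earns at most $\max\{1,t^\beta\}$ times its truthful profit.*

## 6 Limits to the cap under other bankruptcy rules

### 6.1 Consistent rules

**Definition 11** *The guaranteed share $\theta_f(\sigma,H)$ of a rule $f$ is the supremum of the numbers $\theta\in[0,1]$ such that $C(v_f^-)\ne\emptyset$ for all situations in $\mathcal L(\sigma,H)$ with $r\le\theta\sum_i d_i$.*

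This definition asks only for some stable division of the profit, which need not be related to the awards of the rule. The next theorem is our main result. It applies even to rules designed with knowledge of $\sigma$ and $H$, and even if stability is required only in a narrow range of caps.

**Theorem 12** *Let $f$ be a parametric rule, $\sigma>1$ and $H\ge1$. Let $I\subseteq(0,1)$ be a non-empty open interval. Suppose that $C(v_f^-)\neq\emptyset$ for every one-good situation in $\mathcal L(\sigma,H)$ with $r/\sum_i d_i\in I$. Then*

$$\sup I\le\frac{2^{\lceil\log_{1+\sigma}H\rceil}}{H}.$$

*In particular, $\theta_f(\sigma,H)$ satisfies the same bound.*

For comparison we record the shares of the two classical rules.

**Proposition 13** *For all $\sigma>1$ and $H\ge1$, $\theta_{PROP}(\sigma,H)=0$ and $\theta_{CEA}(\sigma,H)=\min\{1,2/H\}$.*

**Corollary 14** *Let $\sigma>1$, $H\ge1$ and $\beta=\beta(\sigma)$, and let $\theta^*$ be the supremum of $\theta_f(\sigma,H)$ over all parametric rules.*

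*(a) $H^{\beta-1}\le\theta_{POW^\beta}(\sigma,H)\le\theta^*<2H^{\beta-1}$.*

*(b) If $H$ is an integer power of $1+\sigma$, then $\theta^*=\theta_{POW^\beta}(\sigma,H)=H^{\beta-1}$.*

*(c) The $CEA$ rule attains $\theta^*$ if and only if $H\le1+\sigma$.*

### 6.2 A fixed technology and arbitrary anonymous rules

The class $\mathcal L(\sigma,H)$ contains many technologies. An authority that knows the technology and the possible input mixes can fit the exponent to them.

**Definition 15** *Fix a technology and a non-empty compact set $K\subset\mathbb R^q_{++}$. Its exponent $\beta_K$ is the largest $\beta\in[0,1]$ for which (2) holds in all $K$-situations.*

The largest such number exists because (2) is a closed condition that holds at $\beta=0$. It is positive by Proposition 4(b) and Lemma 6. If stability is to be obtained through merger-proofness, no anonymous rule improves on this exponent, whether or not it is consistent or continuous.

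**Theorem 16** *Fix a technology and a non-empty compact set $K\subset\mathbb R^q_{++}$.*

*(a) $POW^{\beta_K}$ is merger-proof in every $K$-situation with size ratio at most $H$ and $r\le H^{\beta_K-1}\sum_i d_i$.*

*(b) For every $\gamma>\beta_K$ there is a constant $C$ with the following property. If $H\ge1$, $0<\theta\le1$, and some anonymous rule is merger-proof in every $K$-situation with size ratio at most $H$ and $r\le\theta\sum_i d_i$, then $\theta\le CH^{\gamma-1}$.*

## 7 Managerial implications

The table gives shares of total demand up to which a non-empty pessimistic core is guaranteed, rounded down.

| Rule | $H=10$ | $H=100$ | $H=1000$ |
|---|---|---|---|
| Power rule, $\sigma=1.1$ | 85.9% | 73.8% | 63.4% |
| Power rule, $\sigma=1.5$ | 57.0% | 32.5% | 18.5% |
| Power rule, $\sigma=3$ | 31.6% | 10% | 3.1% |
| $CEA$, any $\sigma>1$ | 20% | 2% | 0.2% |
| $PROP$, any $\sigma>1$ | 0% | 0% | 0% |

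To announce the power rule, the authority needs only an upper bound on $\sigma$. It can then check (3) from the individual demands. Once (3) holds, it continues to hold as the cap is lowered, provided the demands do not change.

The milder cap has a cost, since claims must be verified. If inspection keeps reports within a factor $t\ge1$ of true demands, Proposition 10 limits the gain from overstating to the factor $t^\beta$.

Finally, the guarantee depends on the smallest firm. Regulating very small emitters separately lowers $H$ and raises the share that can be guaranteed to the remaining firms.

## 8 Concluding remarks

The $CEA$ and $PROP$ rules are the two ends of a family in which the appropriate exponent is set by the complementarity among firms. Among continuous, symmetric and consistent rules, the power rule gives the best guarantee on $\mathcal L(\sigma,H)$ up to a factor smaller than two, and exactly the best when $H$ is an integer power of $1+\sigma$. These are worst-case statements, and a particular sector may be stable under a milder cap.

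Three questions remain open. We have not determined $\theta^*$ exactly when $H>1+\sigma$ lies between two integer powers. For inconsistent rules, such as recursive completion, our bound concerns merger-proofness and not the mere non-emptiness of the core. Lastly, the situations used for Theorem 12 have one good but no fixed number of resources, so a better guarantee may be possible with very few resources.

## 9 Appendix

**Proof of Lemma 2.** Let

$$W(S,z)=\max\Big\{(p-ce)\cdot x:\ Ax\le\binom{b^S}{z},\ x\ge0\Big\}.$$

The cheapest way to carry out a plan $x$ is to buy exactly $e\cdot x$ permits, so $W(S,z)=\max_{0\le z'\le z}value(S;z')$. Hence $W(N,r)=v_f^-(N)$. Also $W(S,h(S))\ge v_f^-(S)$, because $h(S)\ge f(S|P_S)\ge R_f^-(S)$.

Let $(y,\eta)\in\mathbb R^q_+\times\mathbb R_+$ be an optimal dual solution for $W(N,r)$, and put $u_i=y\cdot b^i+\eta h_i$. Since $h(N)=r$, we have $u(N)=v_f^-(N)$. The dual feasible set does not depend on $S$ or $z$, so weak duality gives $u(S)\ge W(S,h(S))\ge v_f^-(S)$. ■

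**Proof of Proposition 4.** (a) Here $d_S=e\min_t b^S_t/a_t$. If $t$ attains this minimum, then $d_{S\cup\{j\}}\le d_S+e\,b^j_t/a_t\le d_S+\sigma d_j$.

(b) Let $A'$ consist of the first $q$ rows of $A$, and let

$$F_s(b)=\max\{(p-se)\cdot x:\ A'x\le b,\ x\ge0\}.$$

Then $d(b)$ is the least value of $e\cdot x$ among the optimal solutions for $s=c$. For each basis of this program, the taxes $s$ at which it is dual feasible form a closed interval that does not depend on $b$. Choose $\varepsilon>0$ so that none of these finitely many intervals has an endpoint in $(c,c+\varepsilon]$.

An optimal basis for $b$ at $c+\varepsilon$ is then optimal at $c$ too. Its solution has the least emissions among the optima at $c$, since otherwise it would not be optimal at $c+\varepsilon$. Thus $d=(F_c-F_{c+\varepsilon})/\varepsilon$. By duality each $F_s$ is a minimum of finitely many linear functions of $b$, so $d$ is Lipschitz on $\mathbb R^q_+$, with some constant $L$.

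The function $d$ is positive on $K$. By compactness and homogeneity there is $\kappa>0$ with $d(b)\ge\kappa\|b\|$ for all positive multiples $b$ of elements of $K$. Therefore $d_{S\cup\{j\}}\le d_S+(L/\kappa)d_j$. ■

**Proof of Lemma 6.** The function $g(t)=(1+t^\beta)^{1/\beta}$ has the decreasing derivative $(1+t^{-\beta})^{1/\beta-1}$, so it is concave. As $g(0)=1$ and $g(1)=1+\sigma$, we get $g(t)\ge1+\sigma t$ on $[0,1]$. Equivalently,

$$(x+\sigma y)^\beta\le x^\beta+y^\beta\qquad\text{for }x\ge y>0.\tag{4}$$

Number the members of $S$ so that $d_1\ge\dots\ge d_s$, and put $D_k=d_1+\sigma(d_2+\dots+d_k)$. By (1), $d_S\le D_s$. Since $D_k\ge d_{k+1}$, inequality (4) gives $D_{k+1}^\beta\le D_k^\beta+d_{k+1}^\beta$. Induction on $k$ yields (2). ■

**Proof of Theorem 7.** Put $\lambda=r/\sum_i d_i^\beta$. By (3), $\lambda d_i^\beta\le\delta^{1-\beta}d_i^\beta\le d_i$. Hence $r\le\sum_i d_i$, and the separate awards are $h_i=\lambda d_i^\beta$. By (2), $h(S)\ge\lambda d_S^\beta$.

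Suppose that $S$ receives more than $h(S)$ in $P_S$. Then the level in $P_S$ exceeds $\lambda$, so every outsider $i$ receives at least $h_i$. The awards add up to more than $r$, which is impossible. Thus the rule is merger-proof, and Lemma 2 applies. The last assertion follows from Lemma 6 and the inequality $\delta^{1-\beta}d_i^\beta\ge H^{\beta-1}d_i$. ■

**Proof of Proposition 10.** Let $S$ be the claimant, and let $z$ and $z'$ be its awards with the true and the false claim. If $z=d_S$, the truthful profit is already maximal. Otherwise $z=\lambda d_S^\beta<d_S$, and the truthful awards exhaust the cap.

If $z'>\max\{1,t^\beta\}z$, the new level exceeds $\lambda$. The others then receive at least as much as before, and the total exceeds $r$. So $z'\le\max\{1,t^\beta\}z$. If $z'\le z$, the profit does not increase. If $z'>z$, concavity and $value(S;0)=0$ give $value(S;z')\le(z'/z)\,value(S;z)$. ■

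**Proof of Theorem 12.** We use only situations with one good, all entries of $A$ equal to $1$, and $p=c+1$. In them $d_S=\min_t b^S_t$ and $v_f^-=R_f^-$. Call a firm *admissible* if $1\le d_i\le H$ and $b^i_t\le\sigma d_i$ for all $t$. By Proposition 4(a), situations made of admissible firms belong to $\mathcal L(\sigma,H)$.

Fix $\alpha\in I$ and a level $\lambda$ with $\varphi(H,\lambda)=\alpha H$. Write $\phi(x)=\varphi(x,\lambda)$ for $x>0$, and put $\phi(0)=0$ and $d_\emptyset=0$. For every partition $P$,

$$\sum_{T\in P}\phi(d_T)\le r\quad\Longrightarrow\quad f(T|P)\ge\phi(d_T)\ \text{ for all }T\in P.\tag{5}$$

This is clear if the level in $P$ is at least $\lambda$. If it is lower, each award is at most $\phi(d_T)$. The awards add up to $\min\{r,\sum_{T\in P}d_T\}\ge\sum_{T\in P}\phi(d_T)$, so each of them equals $\phi(d_T)$.

We need one family of examples. Let $k\ge2$ be an integer, $a\in[1,H]$, and $ka\le x\le(1+(k-1)\sigma)a$. Define $s\in[1,\sigma]$ by $x=(1+(k-1)s)a$. The group $G(k,a,x)$ has firms $1,\dots,k+1$ and resources $0,1,\dots,k+1$. Firm $i$ owns $x/k$ units of resource $0$, $a$ units of resource $i$, and $sa$ units of each other resource. Since $a\le x/k\le sa$, these firms are admissible. The quotient $(1+(j-1)s)/j$ is non-decreasing in $j$, and strictly increasing if $s>1$. Therefore

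$$d_T=\begin{cases}(1+(|T|-1)s)\,a&\text{if }1\le|T|\le k,\\[2pt] (k+1)x/k&\text{if }|T|=k+1.\end{cases}\tag{6}$$

In particular, $d_T=x$ when $|T|=k$, and $d_T<|T|x/k$ when $1\le|T|<k$ and $s>1$.

*Step 1. If $k\ge2$ and $kH\le x\le(1+(k-1)\sigma)H$, then $\phi(x)\le k\alpha H$.*

Suppose not. Take $N=G(k,H,x)$ and a cap $r$ slightly above $(k+1)\alpha H$, so that $r/((k+1)H)\in I$ and $r<\phi(x)+\phi(H)$. Then $v_f^-(N)=r$.

The only partition containing $N\setminus\{i\}$ has the claims $x$ and $H$. Its awards add up to $r$ and its level is below $\lambda$, so $v_f^-(N\setminus\{i\})\ge r-\alpha H$. A core element would give each of the $k+1$ firms at most $\alpha H$, which is less than $r$ in total. This contradicts the hypothesis.

*Step 2. The net award of a claim joined by large firms.* For $x\ge0$ define

$$\psi(x)=\sup_{m=0,1,2,\dots}\{\phi(x+mH)-m\alpha H\}.$$

Clearly $\psi\ge\phi$. Step 1 with $x=kH$, together with $\phi(H)=\alpha H$, shows that $\psi(0)=0$.

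For large $x$, the integer $k=\lceil(x/H-1)/\sigma\rceil+1$ satisfies the conditions of Step 1, because $kH\le x/\sigma+2H\le x$. Since also $\phi(x)\le x$, there is a constant $C_0$ such that $\phi(x)\le\alpha x/\sigma+C_0$ for all $x\ge0$. Hence

$$\phi(x+mH)-m\alpha H\le\alpha x/\sigma+C_0-m\alpha H(1-1/\sigma).$$

The term with $m=0$ is non-negative, so on a bounded set of values of $x$ only finitely many $m$ matter. Thus the supremum is attained, $\psi$ is continuous on $(0,\infty)$, and

$$\limsup_{x\to\infty}\frac{\psi(x)}{x}\le\frac{\alpha}{\sigma}<\alpha\le\frac{\psi(H)}{H}.\tag{7}$$

*Step 3. For every non-empty finite set $G$ of admissible firms there are $u\in\mathbb R^G$ and a partition $Q$ of $G$ such that*

$$u(T)\ge\psi(d_T)\ \ (T\subseteq G),\qquad u(G)=\sum_{T\in Q}\psi(d_T),\qquad u_i\le d_i\ \ (i\in G).\tag{8}$$

Let $Q$ maximize $\sum_{T\in Q}\psi(d_T)$ over the partitions of $G$, and call the maximum $\Pi$. For each non-empty $T\subseteq G$, let $m_T$ attain the supremum in $\psi(d_T)$.

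Add a set $M$ of $m>\sum_T m_T$ firms, each owning $H$ units of every resource. Put $N=G\cup M$ and $r=\Pi+m\alpha H$. As $m\to\infty$, both $r/\sum_i d_i$ and $r/(mH)$ tend to $\alpha$. We can therefore assume that $r/\sum_i d_i\in I$ and $r\le mH$. By hypothesis there is a core element $u$, and $u(N)=r$.

For $T\subseteq G$ and $L\subseteq M$ we have $d_{T\cup L}=d_T+|L|H$, so

$$\phi(d_{T\cup L})\le\psi(d_T)+|L|\alpha H.$$

Adding over the blocks and using $\psi(0)=0$, we see that every partition of $N$ satisfies the premise of (5). Consequently $u(S)\ge\phi(d_S)$ for all $S\subseteq N$.

Fix $j\in M$. Attach $m_T$ firms of $M\setminus\{j\}$ to each $T\in Q$, using disjoint sets, and leave the other firms of $M$ as singletons. In this partition the numbers $\phi(d_S)$ add up to exactly $r=u(N)$. Hence $u(S)=\phi(d_S)$ for each of its blocks, and in particular $u_j=\alpha H$.

This holds for every $j\in M$. It follows that $u(G)=\Pi$, and that for non-empty $T\subseteq G$,

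$$u(T)\ge\phi(d_T+m_TH)-m_T\alpha H=\psi(d_T).$$

Finally, let $i\in G$. The claims in $\{N\setminus\{i\},\{i\}\}$ add up to at least $mH\ge r$. So $v_f^-(N\setminus\{i\})\ge r-d_i$, and $u_i\le d_i$. This proves (8).

Taking a single firm for $G$, we obtain

$$\psi(a)\le a\qquad\text{for all }a\in[1,H].\tag{9}$$

*Step 4. Descent.* Put $\tau=1+\sigma$. For $y\in[1,H]$ let

$$\mu(y)=\max_{x\ge y}\frac{\psi(x)}{x}.$$

By continuity and (7), this maximum exists, is at least $\alpha$, and has a largest maximizer. We claim that

$$\text{for }\tau\le y\le H\text{ there is }a\in[y/\tau,\,y]\text{ with }\ \frac{\psi(a)}{a}\ge\frac{\tau}{2}\,\mu(y).\tag{10}$$

Write $\mu=\mu(y)$, and let $x\ge y$ be the largest maximizer. Let $k\ge2$ be the smallest integer for which $a=x/(1+(k-1)\sigma)$ is at most $y$. Then $x\ge(1+(k-2)\sigma)y$, by minimality if $k>2$ and because $x\ge y$ if $k=2$. Since $1+(k-1)\sigma\le\tau(1+(k-2)\sigma)$, we get $a\ge y/\tau$. In particular $a\in[1,H]$.

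Apply Step 3 to $G=G(k,a,x)$, for which $s=\sigma$. Adding the $k+1$ inequalities $u(G\setminus\{i\})\ge\psi(x)=\mu x$ gives $u(G)\ge(k+1)\mu x/k$. Therefore

$$\sum_{T\in Q}\Delta(T)\ge0,\qquad\text{where }\Delta(T)=\psi(d_T)-|T|\,\mu x/k.\tag{11}$$

By (6), there are three cases for a block that is not a singleton.

- If $2\le|T|<k$, then $y\le\tau a\le d_T<|T|x/k$. So $\psi(d_T)\le\mu d_T$ and $\Delta(T)<0$.
- If $|T|=k$, then $\Delta(T)=0$.
- If $|T|=k+1$, then $d_T=|T|x/k>x$. Since $x$ is the largest maximizer, $\Delta(T)<0$.

As $k\ge2$ does not divide $k+1$, some block of $Q$ has a size other than $k$. If singletons also had $\Delta<0$, then (11) would fail. Hence

$$\psi(a)\ge\frac{\mu x}{k}=\mu a\,\frac{1+(k-1)\sigma}{k}\ge\mu a\,\frac{\tau}{2},$$

which proves (10).

*Step 5. Conclusion.* Suppose first that $H=\tau^J$ for an integer $J\ge1$. By (10), $\mu(y/\tau)\ge(\tau/2)\mu(y)$ for $\tau\le y\le H$. Thus $\mu(\tau)\ge(\tau/2)^{J-1}\alpha$. One more use of (10), with $y=\tau$, gives $a\in[1,\tau]$ with $\psi(a)/a\ge(\tau/2)^J\alpha$. By (9), $\alpha\le(2/\tau)^J=2^J/H$. Since $\alpha\in I$ was arbitrary, $\sup I\le2^J/H$.

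For general $H$, put $J=\lceil\log_{1+\sigma}H\rceil$. There is nothing to prove if $2^J\ge H$. Otherwise $J\ge1$ and $\sigma'=H^{1/J}-1$ lies in $(1,\sigma]$. Since $\mathcal L(\sigma',H)\subseteq\mathcal L(\sigma,H)$, the case just proved applies with $\sigma'$ and gives $\sup I\le2^J/H$.

If $\theta_f(\sigma,H)>0$, the last assertion follows by taking $I=(0,\theta_f(\sigma,H))$. ■

**Proof of Proposition 13.** In $G(2,1,1+\sigma)$, each of the three firms demands $1$ and each pair demands $1+\sigma$. For any $r\le3$, $PROP$ gives each pair $r(1+\sigma)/(2+\sigma)>2r/3$. The core is empty, so $\theta_{PROP}=0$.

For $CEA$, let $\delta=\min_i d_i$ and suppose that $r\le\min\{1,2/H\}\sum_i d_i$. Then $r\le\sum_i\min\{d_i,2\delta\}$, so the separate awards $h$ have a level $\lambda\le2\delta$. Each $h_i$ is at least $\lambda/2$, and thus $h(S)\ge\lambda$ whenever $|S|\ge2$. If such an $S$ received more than $h(S)$ in $P_S$, the level there would exceed $\lambda$ and the total would exceed $r$. So $CEA$ is merger-proof, and Lemma 2 gives $\theta_{CEA}\ge\min\{1,2/H\}$.

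Conversely, suppose that $H>2$ and $\theta_{CEA}>2/H$. Steps 1–3 above hold for all $\sigma>1$ and $H\ge1$. Use them with $I=(2/H,\theta_{CEA})$ and any $\alpha\in I$, so that $\phi(x)=\min\{x,\alpha H\}$. For $G=G(2,1,1+\sigma)$, (8) gives

$$2\ge u_1+u_2\ge\psi(1+\sigma)\ge\min\{1+\sigma,\alpha H\}>2,$$

a contradiction. ■

**Proof of Corollary 14.** Since $H^\beta=2^{\log_{1+\sigma}H}$, parts (a) and (b) follow from Theorems 7 and 12. If $H\le1+\sigma$, Theorem 12 gives $\theta^*\le\min\{1,2/H\}=\theta_{CEA}$. If $H>1+\sigma$, then $H^\beta>2$, so $\theta^*\ge H^{\beta-1}>2/H=\theta_{CEA}$. ■

**Proof of Theorem 16.** Part (a) follows from Theorem 7 with $\beta=\beta_K$ and the inequality $\delta^{1-\beta}d_i^\beta\ge H^{\beta-1}d_i$.

For (b) we may assume that $\gamma<1$, since otherwise $C=1$ works. As $\gamma>\beta_K$, there are positive multiples $b^1,\dots,b^k$ of elements of $K$ such that, after scaling, $d(b^1+\dots+b^k)=1$ and the numbers $\pi_i=d(b^i)$ satisfy $\sum_i\pi_i^\gamma<1$. In particular $0<\pi_i<1$. Put $\pi=\min_i\pi_i$. We subdivide a firm repeatedly in these ratios, as in the self-similar constructions of Moran (1946).

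Start with a $K$-situation of $m\ge2$ firms, each with demand $H$, and fix the cap $r=\theta(m-1)H$. Mark one firm. By anonymity its award is $r/m$.

Suppose that the marked firm has demand $x\ge1/\pi$ and separate award $z$. Replace it by a set $S$ of $k$ firms with bundles $xb^1,\dots,xb^k$. Their demands $\pi_ix$ lie in $[1,H]$, and $d_S=x$. The other $m-1$ original firms are still present, so $r\le\theta\sum_i d_i$ and the rule is merger-proof in the new situation.

The claims in $P_S$ are the separate claims of the previous situation. By anonymity $f(S|P_S)=z$, so the separate awards of the new firms add up to at least $z$. Since $\sum_i\pi_i^\gamma<1$, some new firm $i$ receives at least $\pi_i^\gamma z$. Mark that firm.

The quotient $z/x^\gamma$ of the marked firm never decreases in this process. Its demand is multiplied at each step by at most $\max_i\pi_i<1$, so the process ends with $x<1/\pi$. An award cannot exceed the claim, and therefore

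$$\frac{r}{mH^\gamma}\le\frac{z}{x^\gamma}\le x^{1-\gamma}\le\pi^{\gamma-1}.$$

Substituting $r=\theta(m-1)H$ and letting $m\to\infty$ gives $\theta\le\pi^{\gamma-1}H^{\gamma-1}$. ■
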